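\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{Repeated Traversals in Warehouses with One-Way Aisles:\\
XNLP-Completeness in the Number of Cross-Aisles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact algorithms for picker routing rely on short lists of edge configurations, which exist because an optimal route in a two-way warehouse uses no edge more than twice. We determine how much of this survives in rectangular warehouses whose aisles are one-way, in alternating directions, and whose cross-aisles are two-way. Some optimal route traverses every boundary subaisle at most twice, and every subaisle in the $d$-th block from the boundary at most $2d$ times. Cross-aisle segments obey no such bound. Our main result is that the routing problem is XNLP-complete when parameterized by the number $n$ of cross-aisles. It stays XNLP-hard when all subaisles have equal length and double traversals of subaisles are forbidden. Unless $\mathrm{FPT}=\mathrm{W}[1]$, the fixed-parameter algorithms for two-way warehouses therefore have no one-way counterpart. The hard instances have long subaisles, and this is unavoidable: with $m$ aisles, each $H$ aisle spacings long, an optimal route can be found in time $n^{O(n)}m\min\{m,H+1\}^{n-1}$. The same construction shows that the directed traveling salesman problem, parameterized by pathwidth, is XNLP-hard on unweighted planar digraphs of maximum degree three. This answers a question of Bla\v{z}ej et al.
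\end{abstract}

\section{Introduction}

A picker must leave the depot, reach every requested item and return, and the picker routing problem is to do so along a shortest route. For rectangular warehouses with two-way travel, dynamic programs are available for one block \cite{RR}, two blocks \cite{RdK} and any number of blocks \cite{CC,PCC}. The problem is strongly NP-hard in general \cite{PAC}, but with $m$ aisles and $n$ cross-aisles it can be solved in time $O(mn7^n)$, which is linear in $m$ for every fixed $n$. These algorithms, like the edge-based formulation of Goeke and Schneider \cite{GS}, rest on one principle: an optimal route uses no edge more than twice, so every edge has a short list of possible configurations.

Recent work has shortened these lists. Revenant et al.\ \cite{RCC} removed the double traversal from single-block layouts. Dunn et al.\ \cite{Dunn1} introduced a transformation that slides a repeated edge to a neighboring aisle, and used it to show that double traversals are not needed for connectivity. With the same transformation, Dunn et al.\ \cite{Dunn2} removed them from the boundary subaisles of warehouses with at least two non-empty aisles.

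This paper asks how far the principle itself extends. Narrow aisles are often made one-way so that pickers cannot meet head-on \cite{HJP}. We consider the usual arrangement, with alternating aisle directions and two-way cross-aisles. At first sight it simplifies routing, since the picker can no longer turn inside an aisle. In the subaisles, a boundary phenomenon like that of \cite{Dunn2} does appear: two traversals suffice in the boundary blocks, and $2d$ suffice in the $d$-th block from the boundary (Theorem~\ref{thm:bounds}). A cross-aisle segment, however, may have to be traversed $m/4$ times. Our main result is that this obstacle cannot be removed by any further structural rule or algorithmic idea, unless $\mathrm{FPT}=\mathrm{W}[1]$. Parameterized by $n$, the problem is XNLP-complete, and hence W$[t]$-hard for all $t$ (Theorem~\ref{thm:main}).

These results locate the cost of exact routing under one-way traffic. If the aisles are $H$ aisle spacings long, a dynamic program with running time $n^{O(n)}m\min\{m,H+1\}^{n-1}$ finds an optimal route (Corollary~\ref{cor:dp}). Its exponent is linear in $n$. An algorithm with exponent $o(n)$ would find cliques of size $k$ with exponent $o(k)$.

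The closest earlier work concerns the directed traveling salesman problem (DTSP). Marx et al.\ \cite{MSS} proved that DTSP is W[1]-hard when parameterized by pathwidth. Bla\v{z}ej et al.\ \cite{BFFRS} extended this to unweighted digraphs and gave an algorithm whose exponent is linear in the treewidth, which already solves our problem in time $(mn)^{O(n)}$. They also proved fixed-parameter tractability in treewidth plus the number of visits per vertex. Observing that the known reductions use vertices of high degree, they asked whether treewidth plus maximum degree gives fixed-parameter tractability. Corollary~\ref{cor:dtsp} gives a negative answer, unless $\mathrm{FPT}=\mathrm{W}[1]$, even for planar digraphs of degree three. The idea of storing a choice in a large flow value comes from \cite{MSS} and from hardness proofs for planar flow problems \cite{JKKLMS,BS}. Those reductions are free to design the network. Ours must work in a complete, uniformly spaced grid, where only the dimensions and the pick list can be chosen.

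\section{Prerequisites}

We follow the warehouse terminology of \cite{Dunn1,Dunn2}, adapted to directed travel.

A rectangular warehouse has $m\ge2$ vertical aisles and $n\ge2$ horizontal cross-aisles, numbered from left to right and from front to back. Adjacent aisles are at distance $1$. \emph{Block} $j$ consists of the subaisles between cross-aisles $j$ and $j+1$, which all have length $L_j>0$, and $H=L_1+\dots+L_{n-1}$. \emph{Gap} $i$ consists of the $n$ cross-aisle segments between aisles $i$ and $i+1$. The depot is an intersection. There is at least one pick, and picks lie inside subaisles.

In a \emph{one-way warehouse}, odd aisles may only be traveled upward and even aisles only downward, while cross-aisles are two-way. Every non-empty subaisle must therefore be traversed in full. A \emph{tour} is a multiset $T$ of permitted arcs between adjacent intersections such that (i) $T$ contains the depot and every non-empty subaisle, (ii) $T$ is connected, and (iii) $T$ is balanced, that is, in-degree equals out-degree at every vertex. By Euler's theorem, tours correspond to feasible routes. A \emph{minimal tour} is one of minimum length.

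Balance determines the net horizontal movement from the vertical arcs. Every block has equally many upward and downward traversals. Let $h_j(i)$ be the number of upward minus the number of downward traversals of block $j$ in aisles $1,\dots,i$, and put $h_0=h_n=0$. The net rightward flow on cross-aisle $j$ in gap $i$ is then
\begin{equation}\label{eq:flow}
f_j(i)=h_{j-1}(i)-h_j(i).
\end{equation}
Conversely, suppose vertical arcs are given with equally many in each direction in every block. Placing $|f_j(i)|$ horizontal arcs on each segment, directed according to the sign of $f_j(i)$, gives a balanced multiset.

\begin{lem}\label{lem:basic}
In a one-way warehouse the following hold.
\begin{enumerate}
\item[(a)] If a minimal tour uses a cross-aisle segment in both directions, it does so exactly once in each.
\item[(b)] A shortest path between intersections in different aisles is horizontally monotone. A shortest path between intersections in the same aisle has length at most $H+2$, and either has no horizontal arc or crosses one adjacent gap once in each direction.
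\end{enumerate}
\end{lem}

\begin{proof}
If (a) failed, we could delete two opposite arcs and leave at least one arc on the segment. For (b), two different aisles and the aisles between them offer both vertical directions, so the distance equals the rectilinear distance. Within one aisle, a detour through an adjacent aisle adds $2$ to the rectilinear distance.
\end{proof}

The decision problem \textsc{One-Way Picker Routing} asks whether there is a tour whose length is at most a given bound. Its parameter is $n$. The $L_j$ are integers, and they and $m$ are written in unary.

The class XNLP contains the parameterized problems that can be solved nondeterministically in time $f(k)|x|^{O(1)}$ and space $f(k)\log|x|$, where $x$ is the input, $k$ is the parameter and $f$ is computable. Hardness refers to parameterized logspace reductions, and it implies W$[t]$-hardness for every $t$ \cite{BGNS}. In \textsc{Chained Multicolored Clique} we are given a graph whose vertices are colored with $k$ colors and partitioned into sets $V_1,\dots,V_\ell$. We must choose one vertex of each color in each $V_a$, so that chosen vertices in the same or in consecutive sets are adjacent.

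\begin{thm}[Bodlaender et al.\ \cite{BGNS}]\label{thm:chained}
\textsc{Chained Multicolored Clique} with parameter $k$ is XNLP-complete.
\end{thm}

The ordinary $k$-clique problem reduces to the case $\ell=1$ by taking one copy of the vertex set for each color.

\section{Main Results}

\subsection{Bounds on repeated traversals}

We first show what remains of the finite lists of configurations. Part (i) below uses a directed form of the transformation in \cite{Dunn1}, which now has to slide a traversal by two aisles (Fig.~\ref{fig:slide}). Part (ii) is an exchange argument in the spirit of the packing property for Euclidean tours \cite{BBKK}.

\begin{thm}[Bounds on repeated traversals]\label{thm:bounds}
Every pick list in a one-way warehouse has a minimal tour in which
\begin{enumerate}
\item[(i)] each subaisle of block $j$ is traversed at most $2\min\{j,n-j\}$ times, and
\item[(ii)] each gap is crossed at most $K$ times in each direction, where
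\[
K=\min\{\,m(n-1)+1,\ \ 4(n-1)(\lceil H\rceil+2)+3\,\}.
\]
\end{enumerate}
\end{thm}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,v/.style={circle,draw,minimum size=9mm,inner sep=0pt,font=\scriptsize}]
\node[v] (a2) at (0,1.8) {$a_{i-2}$};
\node[v] (a1) at (1.7,1.8) {$a_{i-1}$};
\node[v] (a0) at (3.4,1.8) {$a_i$};
\node[v] (b2) at (0,0) {$b_{i-2}$};
\node[v] (b1) at (1.7,0) {$b_{i-1}$};
\node[v] (b0) at (3.4,0) {$b_i$};
\draw[->,red,thick] (a2)--(a1);
\draw[->,red,thick] (a1) to[bend right=15] (a0);
\draw[->,thick] (a1) to[bend left=15] (a0);
\draw[->,red,thick] (a0) to[bend right=15] (b0);
\draw[->,thick] (a0) to[bend left=15] (b0);
\draw[->,thick] (4.5,0.9)--(5.4,0.9);
\node[v] (c2) at (6.5,1.8) {$a_{i-2}$};
\node[v] (c1) at (8.2,1.8) {$a_{i-1}$};
\node[v] (c0) at (9.9,1.8) {$a_i$};
\node[v] (d2) at (6.5,0) {$b_{i-2}$};
\node[v] (d1) at (8.2,0) {$b_{i-1}$};
\node[v] (d0) at (9.9,0) {$b_i$};
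\draw[->,thick] (c1)--(c0);
\draw[->,thick] (c0)--(d0);
\draw[->,red,thick] (c2)--(d2);
\draw[->,red,thick] (d2)--(d1);
\draw[->,red,thick] (d1)--(d0);
\end{tikzpicture}
\caption{The directed transformation. The red path is replaced by another of equal length.}
\label{fig:slide}
\end{figure}

\begin{proof}
Put $c=\lceil n/2\rceil$. Give each horizontal arc on cross-aisle $j$ the weight $|j-c|$, and choose a minimal tour $T$ of least total weight. Let $\mu(i,j)$ be the number of traversals of the subaisle in aisle $i$ and block $j$, with $\mu(i,n)=0$.

For (i), take a block $j\ge c$ and a downward aisle $i$ with $\mu(i,j)\ge2$. Write $a_{i'}$ and $b_{i'}$ for the upper and lower ends of the subaisle of this block in aisle $i'$. We claim that at most one arc enters $a_i$ from each side. By symmetry, suppose that $T$ has two copies of $a_{i-1}\to a_i$. By Lemma~\ref{lem:basic}(a) it has no arc $a_i\to a_{i-1}$. Since aisle $i-1$ is upward, at least two arcs enter $a_{i-1}$ from $b_{i-1}$ or $a_{i-2}$. This leaves two cases.

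\paragraph{Case 1: Two copies of $b_{i-1}\to a_{i-1}$.}
Replace one copy of the path $b_{i-1}\to a_{i-1}\to a_i\to b_i$ by the arc $b_{i-1}\to b_i$. Every deleted arc has a surviving copy, so the result is a tour. It is shorter by $2L_j$, a contradiction.

\paragraph{Case 2: An arc $a_{i-2}\to a_{i-1}$.}
Aisle $i-2$ is downward. Replace one copy of $a_{i-2}\to a_{i-1}\to a_i\to b_i$ by $a_{i-2}\to b_{i-2}\to b_{i-1}\to b_i$. Length and balance are unchanged, no subaisle is abandoned, and all six vertices are connected, as in Fig.~\ref{fig:slide}. The weight falls by $2$, a contradiction.

\medskip
The claim and balance at $a_i$ give $\mu(i,j)\le\mu(i,j+1)+2$, which also holds trivially if $\mu(i,j)\le1$. Hence $\mu(i,j)\le2(n-j)$ for $j\ge c$. Reversing all arcs gives the same bound in upward aisles. Exchanging front and back gives $\mu(i,j)\le 2j$ for $j<c$. This proves (i).

For (ii), follow $T$ as a closed walk. Call the depot and one chosen traversal of each non-empty subaisle \emph{stops}, and call the walks between consecutive stops \emph{legs}. Every leg is a shortest path, so it crosses each gap at most once in each direction by Lemma~\ref{lem:basic}(b). There are at most $m(n-1)+1$ legs, which gives the first bound.

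Now fix gap $i$ and put $\Delta=\lceil H\rceil+2$. At most $2\Delta(n-1)+1$ stops lie in aisles $i-\Delta+1,\dots,i+\Delta$, so at most $4\Delta(n-1)+2$ legs begin or end there. Call any other leg that crosses gap $i$ \emph{long}. By Lemma~\ref{lem:basic}(b), a long leg passes monotonically between aisles $i-\Delta$ and $i+\Delta+1$, which we call the left and right walls.

Suppose there are a rightward long leg, a leftward long leg and a third long leg. Let them meet the left wall at $u,u',u''$ and the right wall at $w,w',w''$, respectively. Delete the subpaths from $u$ to $w$ and from $w'$ to $u'$. What remains is a walk from $w$ to $w'$ and a walk from $u'$ to $u$, which together contain every stop and the third leg. Close the first walk by shortest paths from $w'$ to $w''$ to $w$, and the second by shortest paths from $u$ to $u''$ to $u'$. Both closed walks meet the third leg, so their union is a tour. The length has changed by at most $4(H+2)-2(2\Delta+1)<0$, a contradiction.

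Thus one direction has at most one long leg, and the gap is crossed at most $4\Delta(n-1)+3$ times in that direction. It is crossed equally often in the other.
\end{proof}

The bound of two in boundary subaisles is attained: take one block, three aisles, and picks in aisles $1$ and $3$.

The bound in (ii) cannot be replaced by a function of $n$. Take one block with $m=4g$ aisles of length $L=m$. Put picks in the $g$ upward aisles of the left half and in the $g$ downward aisles of the right half. Let $\rho(i)$ be the value of $h_1(i)$ when only these are traversed, once each. Since $\rho(i)>0$ in every gap, \eqref{eq:flow} gives a tour of length $2gL+2\sum_i\rho(i)$. A tour with $g+e$ upward traversals has $h_1(i)\ge\rho(i)-e$, so it is longer by at least $2e(L-m+1)$. Every minimal tour therefore has $e=0$, and it traverses both central segments at least $m/4$ times.

\begin{cor}\label{cor:dp}
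Given the set of non-empty subaisles, a minimal tour in a one-way warehouse can be computed with $n^{O(n)}m\min\{m,H+1\}^{n-1}$ arithmetic operations. Moreover, \textsc{One-Way Picker Routing} belongs to XNLP.
\end{cor}

\begin{proof}
Process the aisles from left to right, as in \cite{RR,PCC}. A partial tour consists of the arcs in aisles and gaps $1,\dots,i$. Its state records the net flow on each segment of gap $i$, whether each segment with zero net flow carries two opposite arcs, the partition of the used segments into components, and whether the tour has already been completed. By Lemma~\ref{lem:basic}(a), this describes all arcs of a minimal tour in the gap. Partial tours with the same state have the same completions. The net flows lie in $[-K,K]$ and sum to zero, so there are $n^{O(n)}(2K+1)^{n-1}$ states.

A transition chooses the number of traversals of each subaisle in the next aisle. By Theorem~\ref{thm:bounds}(i) this number need not exceed $n$, and it must be positive if the subaisle is non-empty. Balance then determines the next net flows, and it remains to choose the opposite pairs. We reject the transition if it passes the depot without touching it, if it closes off a component while another exists, or if it adds arcs to a completed tour. Each state has $n^{O(n)}$ transitions, and $K=O(n\min\{m,H+1\})$, which gives the running time.

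For membership in XNLP, guess the transitions and store only the current state and length.
\end{proof}

\subsection{Hardness in the number of cross-aisles}

The large cross-aisle flows make the exponent in Corollary~\ref{cor:dp} grow with $n$. We now show that this growth belongs to the problem itself.

\begin{thm}[Hardness of one-way routing]\label{thm:main}
\textsc{One-Way Picker Routing} is XNLP-complete when parameterized by the number $n$ of cross-aisles. It is XNLP-hard even if all subaisles have the same length, and whether or not a tour may traverse a subaisle more than once. Moreover, the $k$-clique problem reduces in polynomial time to such instances with $n=16k+6$.
\end{thm}

The proof has three stages. We first encode cliques by a few counters. We then store each counter in the number of extra traversals of three blocks, working in a coarse warehouse that may have many picks at one position. Finally we spread these picks over ordinary aisles.

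An instance of \textsc{Counters} consists of positive integers $q,R,N,D$ in unary, with $N\ge2$, sets $S_{p,r}\subseteq\{1,\dots,N-1\}$ for $1\le p\le q$ and $1\le r\le R$, and a set of \emph{tests} $(p,r)$ with $p<q$. There are $q$ counters, initially zero. In round $r$, each counter $p$ adds an element of $S_{p,r}$. The instance is \emph{feasible} if the elements can be chosen so that every counter ends at $D$ and, for every test $(p,r)$, counters $p$ and $p+1$ are equal after round $r$.

\begin{lem}\label{lem:counters}
\textsc{Chained Multicolored Clique} with $k$ colors reduces in logarithmic space to \textsc{Counters} with $q=4k+1$.
\end{lem}

\begin{proof}
It is enough to use sets of integers from some polynomially bounded interval $[-W,W]$ and to require that every counter ends at zero. Adding $W+1$ to every element then gives an instance with $N=2W+2$ and $D=R(W+1)$. A counter that is not mentioned in a round adds $0$.

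Take main counters $C_0,\dots,C_{2k}$, with one auxiliary counter between each two consecutive ones. \emph{Register} $i$ is the difference $C_i-C_{i-1}$. We use two instructions.
\begin{itemize}
\item $\mathrm{Add}(i,S)$ adds an element of $S$ to $C_i$. It takes one round.
\item $\mathrm{Check}(i,S)$ requires that register $i$ lies in $S$. The auxiliary counter between $C_{i-1}$ and $C_i$ first adds any element of $[-W,W]$ and is tested against $C_{i-1}$. It then adds an element of $S$ and is tested against $C_i$.
\end{itemize}
In a final round, every counter adds any element of $[-W,W]$. Number the vertices of the graph $1,\dots,Z-1$. The sets $S$ below have elements of absolute value less than $Z^2$, so we may take $W$ to be $2Z^2$ times the number of instructions.

We form $2\ell$ \emph{layers} of $k$ \emph{tokens}. In layers $2a-1$ and $2a$, token $b$ is to be a vertex of color $b$ in $V_a$. Between these two layers, tokens with the same index are \emph{compatible} if they are equal, and tokens with different indices are compatible if they are adjacent. Between layers $2a$ and $2a+1$, tokens are compatible if they are adjacent. The clique instance has a solution exactly when the tokens can be chosen so that all pairs in consecutive layers are compatible.

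Encode vertex $z$ by $z$ in odd layers and by $zZ$ in even layers, and let $Y_\lambda$ be the set of the $Z-1$ codes for layer $\lambda$. An integer can be written in at most one way as an element of $Y_\lambda\cup\{0\}$ plus an element of $Y_{\lambda+1}\cup\{0\}$. Each register will hold a sum of this form.

A token is created in register $1$ by $\mathrm{Add}(0,-S)$, where $S$ is the set of its permitted codes. A token of layer $\lambda$ is moved from register $i$ to register $i+1$ by $\mathrm{Add}(i,-Y_\lambda)$, followed by $\mathrm{Check}(i,Y_{\lambda+1}\cup\{0\})$. By uniqueness of the representation, the check succeeds exactly when the amount moved is the code of the token. Using $\mathrm{Add}(i-1,Y_\lambda)$ instead moves the token to register $i-1$, or discards it if $i=1$.

Suppose registers $1,\dots,k$ hold tokens $1,\dots,k$ of layer $\lambda$ and the other registers are empty. For $b=k,\dots,1$, create token $b$ of layer $\lambda+1$ and move it to register $k+b$. While it is in a register $i\le k$, check that this register holds the sum of the codes of a compatible pair. Next discard the old tokens, in the order $1,\dots,k$. Finally, for $b=1,\dots,k$, move the new token $b$ back to register $b$. The first layer is loaded in the same way, without compatibility checks or discards.

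This program can be completed exactly when compatible tokens exist. It has polynomial length and can be written down using a constant number of indices.
\end{proof}

A \emph{coarse warehouse} is a grid with horizontal \emph{lines} $1,\dots,n$ and \emph{columns} $0,\dots,X$. For each block and column it prescribes some number of \emph{required} upward arcs and some number of required downward arcs. Every vertex must be an end of a required arc, and in every block the required upward arcs must be at least as numerous as the downward ones. A \emph{coarse tour} is a connected, balanced multiset of arcs between adjacent vertices, in any directions, that includes the required arcs. If there are $U$ required upward arcs in total, a coarse tour has at least $2U$ vertical arcs. We call it \emph{lean} if it has exactly $2U$. Equation \eqref{eq:flow} and its converse apply to coarse tours as well.

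\begin{lem}\label{lem:coarse}
From an instance of \textsc{Counters} we can compute, in logarithmic space, a coarse warehouse with $4q+2$ lines and an integer $\beta\ge0$ with the following property. The instance is feasible if and only if there is a lean coarse tour with at most $\beta$ horizontal arcs.
\end{lem}

\begin{proof}
From front to back, the blocks form buffer $F_0$, lane $1$, buffer $F_1$, and so on up to lane $q$ and buffer $F_q$. A \emph{buffer} is one block. A \emph{lane} consists of a \emph{lower}, a \emph{middle} and an \emph{upper} block. The two lines bounding a middle block are the \emph{inner lines} of its lane. Every other line bounds a buffer.

Put $X=18(RN+1)$. For $t=0,\dots,RN$, \emph{period} $t$ runs from column $18t$ to column $18t+18$. It is divided into nine \emph{cells} of two segments each, so the midpoint of cell $c$ is column $18t+2c-1$. For each test $(p,r)$, cell $8$ of period $rN-1$ is a \emph{test cell} of $F_p$.

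\paragraph{Slopes and open columns.}
Give each segment $s$ of line $j$ a \emph{slope} $\sigma_j(s)\in[-1,1]$, and let the \emph{potential} $\pi_j(x)$ be the sum of the slopes to the left of column $x$. On the inner lines, both segments of a cell have the slope shown in Table~\ref{tab:period}. On the lower line of a buffer, the two segments of each cell have slopes $+1,-1$. On its upper line they have slopes $-1,+1$. The exception is a test cell, where all four slopes are $0$. All potentials vanish at the ends of every period.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll|ccccccccc}
\hline
 & cell & 1 & 2 & 3 & 4 & 5 & 6 & 7 & 8 & 9\\
\hline
upper & slope & $\frac23$ & $\frac23$ & $\frac23$ & $-1$ & $-1$ & $1$ & $-1$ & $1$ & $-1$\\
inner & potential & $\frac43$ & $\frac83$ & $4$ & $2$ & $0$ & $2$ & $0$ & $2$ & $0$\\
line & flow & $0$ & $0$ & $0$ & $y'-1$ & $y'-1$ & $y'$ & $y'-1$ & $y'$ & $y'-1$\\
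\hline
lower & slope & $-1$ & $1$ & $-1$ & $1$ & $-1$ & $-1$ & $\frac23$ & $\frac23$ & $\frac23$\\
inner & potential & $-2$ & $0$ & $-2$ & $0$ & $-2$ & $-4$ & $-\frac83$ & $-\frac43$ & $0$\\
line & flow & $y-1$ & $y$ & $y-1$ & $y$ & $y-1$ & $y-1$ & $0$ & $0$ & $0$\\
\hline
\end{tabular}
\caption{Period $t$ of lane $p$. Potentials are taken at the right end of each cell. The net rightward flows are derived in Step 2, with $y=y_{p,t}$ and $y'=y_{p,t+1}$.}
\label{tab:period}
\end{table}

Put $\varphi_j=\pi_j-\pi_{j+1}$, and call a column \emph{open} in block $j$ if it maximizes $\varphi_j$. The potential is non-negative on the lower line of a buffer and non-positive on its upper line, and on both it vanishes in even columns. Together with the table, this shows that the open columns are as follows.
\begin{itemize}
\item In an upper block they are the columns $18t+6$, where the upper inner line attains its maximum potential.
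\item In a lower block they are the columns $18t+12$, where the lower inner line attains its minimum potential.
\item In a middle block they are the multiples of $18$. Here the lower potential is non-positive, the upper potential is non-negative, and they vanish together only in these columns.
\item In a buffer they are the midpoints of all cells other than its test cells.
\end{itemize}

\paragraph{Required arcs.}
We first prescribe the number $\rho_j(s)$ of required upward arcs minus required downward arcs in block $j$ to the left of segment $s$. Put $M=D+2$.
\begin{itemize}
\item In a middle block, $\rho_j=0$.
\item In an upper block, $\rho_j=1$ where the upper inner line has slope $-1$, and $\rho_j=0$ elsewhere.
\item In a lower block, $\rho_j=-1$ where the lower inner line has slope $-1$, and $\rho_j=0$ elsewhere.
\item In a buffer, $\rho_j=-M$ on the first segment of each cell and $\rho_j=M$ on the second, except that $\rho_j=0$ in its test cells.
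\end{itemize}
In every block, set $\rho_j=0$ before column $0$ and $\rho_j=D$ after column $X$. If $\rho_j$ increases by $\delta$ at column $x$, require $1+\max\{\delta,0\}$ upward arcs and $1+\max\{-\delta,0\}$ downward arcs there.

We now remove some of these arcs. To place an \emph{island} in a cell of a lane, delete the required arcs of the upper and lower blocks at the midpoint of that cell. Since $\delta=0$ there, this does not change $\rho$. The island consists of the two inner vertices of that column, which are still joined by the required arcs of the middle block (Fig.~\ref{fig:lane}). For $t=(r-1)N+i$ with $1\le i\le N$, place islands in period $t$ of lane $p$ according to the following list. Its last column is justified in Step 2.
\begin{equation}\label{eq:islands}
\begin{array}{lll}
\text{cell }1, & \text{if } i=N, & \text{enforcing } y_{p,t}=0;\\
\text{cell }2, & \text{if } i=1, & \text{enforcing } y_{p,t}=1;\\
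\text{cell }4, & \text{if } i<N, & \text{enforcing } y_{p,t}\ge y_{p,t+1};\\
\text{cell }6, & \text{if } i<N \text{ and } i\notin S_{p,r},\quad & \text{enforcing } y_{p,t}\le y_{p,t+1}.
\end{array}
\end{equation}
Every vertex is still an end of a required arc, in a middle block or in a buffer.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,x=1.15cm,y=1cm]
\foreach \y in {0,1,2,3} {\draw (0,\y)--(9,\y);}
\foreach \x in {0,...,9} {\draw[gray!50] (\x,0)--(\x,3);}
\foreach \x in {1,...,9} {\node[font=\scriptsize] at (\x-0.5,-0.3) {\x};}
\foreach \x in {0.5,1.5,3.5,5.5} {
  \draw[line width=2pt] (\x,1)--(\x,2);
  \fill (\x,1) circle (2.5pt);
  \fill (\x,2) circle (2.5pt);}
\draw[->,red,very thick] (0,2)--(0,1) node[midway,left] {$y$};
\draw[->,red,very thick] (6,1)--(6,0) node[midway,right] {$y$};
\draw[->,red,very thick] (3,3)--(3,2) node[midway,right] {$y'$};
\draw[->,red,very thick] (9,2)--(9,1) node[midway,left] {$y'$};
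\node[right,font=\small] at (9.1,0.5) {lower block};
\node[right,font=\small] at (9.1,1.5) {middle block};
\node[right,font=\small] at (9.1,2.5) {upper block};
\end{tikzpicture}
\caption{One period of a lane, with its nine cells. The four possible islands are black. The red arrows mark the open columns and the number of extra downward arcs in each.}
\label{fig:lane}
\end{figure}

\paragraph{Step 1: The cheapest lean tours.}
Apart from the required arcs, a lean tour has exactly $D$ \emph{extra} vertical arcs in each block, all downward. If $e_j(s)$ of them lie to the left of segment $s$, then $h_j=\rho_j-e_j$. Call a lean tour \emph{tight} if
\begin{enumerate}
\item[(T1)] every extra arc lies in an open column of its block, and
\item[(T2)] rightward arcs occur only on segments of slope $1$, and leftward arcs only on segments of slope $-1$.
\end{enumerate}
A segment of slope $\sigma$ with $a$ rightward and $b$ leftward arcs satisfies $a+b\ge\sigma(a-b)$, with equality exactly when it obeys (T2). By \eqref{eq:flow}, the number of horizontal arcs is therefore at least
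\[
\sum_{j,s}\sigma_j(s)f_j(s)=\sum_{j,s}\bigl(\rho_j(s)-e_j(s)\bigr)\bigl(\sigma_{j+1}(s)-\sigma_j(s)\bigr).
\]
An extra arc in block $j$ and column $x$ contributes $\varphi_j(X)-\varphi_j(x)=-\varphi_j(x)$ to the right-hand side. Hence a lean tour has at least
\[
\beta^*=\sum_{j,s}\rho_j(s)\bigl(\sigma_{j+1}(s)-\sigma_j(s)\bigr)-D\sum_j\max_x\varphi_j(x)
\]
horizontal arcs, with equality exactly when it is tight. Put $\beta=\max\{0,\lfloor\beta^*\rfloor\}$. Every coarse tour has a horizontal arc, so a lean tour has at most $\beta$ horizontal arcs if and only if it is tight. It remains to show that a tight tour exists exactly when the \textsc{Counters} instance is feasible.

\paragraph{Step 2: From a tight tour to the counters.}
Fix lane $p$, and write $e_{\rm low},e_{\rm mid},e_{\rm up}$ for the functions $e_j$ of its three blocks. By \eqref{eq:flow}, the net flows on its upper and lower inner lines are
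\begin{equation}\label{eq:inner}
e_{\rm up}-e_{\rm mid}-[\sigma=-1]
\qquad\text{and}\qquad
e_{\rm mid}-e_{\rm low}-[\sigma=-1],
\end{equation}
where the bracket is $1$ on the segments of slope $-1$ of the line concerned and $0$ elsewhere. For $0\le t\le RN+1$, let $y_{p,t}$ be the number of extra arcs in column $18t$ of the middle block.

By (T2), segments of slope $2/3$ carry no flow. Thus $e_{\rm up}=e_{\rm mid}$ in cell $1$ of every period, and $e_{\rm mid}=e_{\rm low}$ in cell $9$. Using (T1) and induction on $t$, we obtain $y_{p,0}=0$ and, for $1\le t\le RN$,
\begin{equation}\label{eq:extras}
\begin{array}{l}
\text{$y_{p,t}$ extra arcs in column $18(t-1)+6$ of the upper block,}\\
\text{$y_{p,t}$ extra arcs in column $18t$ of the middle block,}\\
\text{$y_{p,t}$ extra arcs in column $18t+12$ of the lower block.}
\end{array}
\end{equation}
The lower block has no further extra arcs, so $\sum_{t=1}^{RN}y_{p,t}=D$. Consequently the other two blocks have none either, and $y_{p,RN+1}=0$. Substituting in \eqref{eq:inner} gives the flows in Table~\ref{tab:period}. In cell $1$ the lower inner line has slope $-1$ and flow $y_{p,t}-1$, so (T2) gives $y_{p,t}\in\{0,1\}$.

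The column of an island is not open in its lane, so no vertical arc leaves the island. By (T2), a segment with zero net flow has no arcs. The island is therefore connected to the rest of the tour only if one of the inner lines has non-zero flow in its cell. By the table, this is exactly the condition listed in \eqref{eq:islands}. For example, the flows in cell $4$ are $y_{p,t}$ and $y_{p,t+1}-1$, and both vanish only when $y_{p,t}=0$ and $y_{p,t+1}=1$.

These conditions say precisely that the $N$ bits $y_{p,(r-1)N+1},\dots,y_{p,rN}$ consist of $s_{p,r}$ ones followed by zeros, for some $s_{p,r}\in S_{p,r}$. Let counter $p$ add $s_{p,r}$ in round $r$. It then ends at $D$.

Finally, consider a test $(p,r)$ and its cell in $F_p$. Both lines of $F_p$ have slope $0$ there, so they carry no flow. By \eqref{eq:flow}, $h_j$ takes the same value in $F_p$, in the upper block of lane $p$ and in the lower block of lane $p+1$. All three have $\rho_j=0$ in this cell. By \eqref{eq:extras},
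\begin{equation}\label{eq:test}
\sum_{t\le rN}y_{p,t}=\sum_{t\le rN-1}y_{p+1,t}.
\end{equation}
Since $y_{p+1,rN}=0$, counters $p$ and $p+1$ are equal after round $r$.

\paragraph{Step 3: From the counters to a tight tour.}
Given feasible choices $s_{p,r}$, define the bits $y_{p,t}$ as in Step 2 and place extra arcs in the lanes according to \eqref{eq:extras}. For $p\ge1$, put $y_{p,t}$ extra arcs in column $18(t-1)+7$ of $F_p$. Put all $D$ extra arcs of $F_0$ in column $1$. This satisfies (T1). Complete the vertical arcs to a balanced multiset using the converse of \eqref{eq:flow}.

The inner lines have the flows in Table~\ref{tab:period}, so they satisfy (T2). In a test cell of $F_p$, the buffer has as many extra arcs to its left as the upper block of lane $p$. With \eqref{eq:test}, this makes both buffer flows zero. In any other cell of a buffer, $h_j\le-M$ on the first segment and $h_j\ge M-D=2$ on the second. The neighboring values $h_{j\pm1}$ lie between $-D-1$ and $1$. The flows on both lines of the buffer are therefore non-zero and have the signs of their slopes. Thus (T2) holds everywhere.

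It remains to check connectivity. The buffer $F_0$ has no test cell, so the front line is used on every segment. A column without islands is joined to the front line by its required arcs. This covers all even columns and the midpoints of all cells numbered $8$. In any other column, each vertex on a buffer line is joined horizontally to an even column. Each inner vertex outside an island is joined to a buffer line by a required arc. Each island is joined horizontally to an even column because the bits satisfy \eqref{eq:islands}. We have therefore built a tight tour.

All numbers in the construction are polynomially bounded and are given by explicit formulas or sums, so logarithmic space suffices.
\end{proof}

\begin{lem}\label{lem:scale}
From a coarse warehouse and an integer $\beta\ge0$, with all numbers in unary, we can compute in logarithmic space an instance of \textsc{One-Way Picker Routing} with the same $n$ and with equal subaisle lengths, such that the following are equivalent.
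\begin{enumerate}
\item[(a)] There is a lean coarse tour with at most $\beta$ horizontal arcs.
\item[(b)] There is a tour within the length bound that traverses no subaisle more than once.
\item[(c)] There is a tour within the length bound.
\end{enumerate}
\end{lem}

\begin{proof}
Put
\[
\Lambda=2U(2U+\beta)+4Un(X+1)+1,\qquad L=\Lambda(\beta+1).
\]
Replace each column by a \emph{cluster} of $2U$ consecutive aisles, of which $U$ have each direction. Insert empty aisles so that consecutive clusters are $\Lambda$ gaps apart. For each required arc, put a pick in a separate subaisle with the same block, cluster and direction. Put the depot at the front of the first aisle. Every subaisle has length $L$, and the length bound is $(2U+1)L-1$.

Assume (a). Realize the vertical arcs on distinct subaisles of their clusters, using the non-empty subaisles for the required arcs. This is possible because there are only $U$ arcs in each vertical direction. Realize each horizontal arc as a path of length $\Lambda$ between two clusters. On each cross-aisle within each cluster, pair the arriving arcs with the departing arcs and join each pair by a horizontal path. There are at most $2U+\beta$ such paths in total, each shorter than $2U$. Finally, on each cross-aisle within each cluster, add a walk from one end of the cluster to the other and back. These $n(X+1)$ walks are each shorter than $4U$. The coarse tour is connected and contains every coarse vertex, so the result is a tour. Its length is less than $2UL+\Lambda\beta+\Lambda=(2U+1)L$, which proves (b).

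Clearly (b) implies (c). Assume (c). The tour has at least $2U$ vertical arcs, so it has exactly $2U$, and it has fewer than $\Lambda(\beta+1)$ horizontal arcs. Between each two consecutive clusters, choose one of the $\Lambda$ gaps that is crossed least often. The chosen gaps are crossed at most $\beta$ times in total. Contract every cross-aisle segment outside these gaps and delete the resulting loops. Contraction preserves balance and connectivity, so this gives a coarse tour as in (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Membership is part of Corollary~\ref{cor:dp}. Lemmas~\ref{lem:counters}, \ref{lem:coarse} and \ref{lem:scale} together give a logspace reduction from \textsc{Chained Multicolored Clique}, with $n=4(4k+1)+2=16k+6$. By Lemma~\ref{lem:scale}, the reduction is valid whether or not repeated traversals of subaisles are allowed. Hardness follows from Theorem~\ref{thm:chained}, and the case $\ell=1$ gives the reduction from $k$-clique.
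\end{proof}

Consequently, there is no algorithm with running time $f(n)(mH)^{O(1)}$ unless $\mathrm{FPT}=\mathrm{W}[1]$. An algorithm with running time $f(n)(mH)^{o(n)}$ would find a $k$-clique in a graph with $Z$ vertices in time $f'(k)Z^{o(k)}$. The reduction uses subaisles that are polynomially longer than the aisle spacing. Corollary~\ref{cor:dp} shows that long subaisles are needed, since the problem is fixed-parameter tractable in $n$ and $H$ together.

\subsection{The directed traveling salesman problem}

DTSP asks for a shortest closed walk that visits every vertex of a digraph, with repetitions allowed. Below, degree means in-degree plus out-degree, and pathwidth refers to the underlying undirected graph.

\begin{cor}\label{cor:dtsp}
DTSP parameterized by pathwidth is XNLP-hard, even on planar digraphs with unit arc lengths and maximum degree three.
\end{cor}

\begin{proof}
Start from the coarse warehouse of Lemma~\ref{lem:coarse} and form a planar directed multigraph on its vertices. Include every required arc separately. Add one optional downward arc in each open column of each block. Add one optional arc on each segment of slope $\pm1$, in the direction allowed by (T2). Tight tours correspond exactly to the closed walks of this multigraph that use each required arc once.

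Replace each vertex by a directed cycle of optional arcs, and attach the incident arcs to distinct vertices of the cycle in their planar order. The result is planar and has maximum degree three. Every old vertex is an end of a required arc. Hence a closed walk as above extends, with one additional lap of each cycle, to a closed walk that visits every vertex and still uses each required arc once. Contracting the cycles gives the converse.

To bound the pathwidth, draw each cycle as a flat rectangle, with its horizontal arcs attached at the two ends and its vertical arcs attached along the top and bottom. Give each vertical arc its own narrow vertical strip. Every vertical line then meets $O(n)$ arcs, so ordering the vertices from left to right shows that the cutwidth is $O(n)$. Subdividing arcs does not increase cutwidth, and pathwidth is at most cutwidth.

Suppose this digraph has $\nu$ vertices and $\kappa$ required arcs. Given a closed walk of the desired kind, mark one visit to each vertex and both ends of each required arc. Replace each optional subwalk between consecutive marks by a path. The resulting walk has fewer than $Q=\nu(\nu+2\kappa)+1$ optional arcs.

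Now subdivide each required arc into a path with $Q$ arcs, and give every arc length $1$. A closed walk through all vertices must traverse each such path. If its length is less than $Q(\kappa+1)$, it traverses each of them exactly once. Thus a closed walk through all vertices of length less than $Q(\kappa+1)$ exists if and only if a tight tour does. The construction takes logarithmic space, so Theorem~\ref{thm:chained} and Lemmas~\ref{lem:counters} and \ref{lem:coarse} complete the proof.
\end{proof}

\section{Conclusion}

In rectangular warehouses with alternating one-way aisles and two-way cross-aisles, the sliding transformation still limits the traversals of every subaisle, with two sufficing at the boundary. It cannot limit the traversals of cross-aisles in terms of $n$ alone. These flows can store counters, and they make routing XNLP-complete in the number of cross-aisles. Hardness persists when double traversals of subaisles are forbidden. Exact routing remains linear in the number of aisles when both $n$ and the aisle length, measured in aisle spacings, are bounded.

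We have not determined whether the bound $2d$ of Theorem~\ref{thm:bounds} is sharp for $d\ge2$, or the best constant in the exponent of Corollary~\ref{cor:dp}. The characterization of necessary double traversals in two-way interior subaisles, posed in \cite{Dunn2}, is a separate question that is not addressed here.

\end{document}
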